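# The Regret-Storage Trade-off in Stochastic Contextual Bandits with Known Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel selection, power-aware transmission and computational offloading can be modeled as contextual bandits in which the reward is a known function of the context and of the chosen arm's random state. Sakulkar and Krishnamachari showed that regret can be traded for storage in this model. We determine the optimal trade-off, up to logarithmic factors, for any fixed number of arms.

Our main result concerns an arbitrary reward function and an arbitrary finite class of hypotheses, with no smoothness or realizability assumption. When contexts, states and hypotheses have descriptions of polylogarithmic length, the minimax regret over $T$ trials with $S$ bits of storage is $\tilde\Theta(\sqrt T+T/S^{3/2})$. Storage of order $T^{1/3}$ is therefore necessary and sufficient for optimal regret, whereas nearly linear storage is needed when the reward function is unknown. The bound is attained by a policy that makes logarithmically many calls to a classification oracle.

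We then take the Bayes optimal hypothesis as the benchmark, and characterize the trade-off of every reward function by a fat-shattering dimension. For Lipschitz rewards on an interval the minimax regret is again $\tilde\Theta(\sqrt T+T/S^{3/2})$, so the rate $T/S$ obtained by quantizing the contexts is not optimal.

## I. Introduction

A network device often has to choose among resources of unknown quality after seeing some side information, such as the size of a job or the power available to send it. The contextual bandit problem models this situation. In each trial an agent sees a context, pulls one of $K$ arms and learns the outcome for that arm only. Its regret is the reward that it loses relative to the best hypothesis, that is, the best rule mapping contexts to arms.

Sakulkar and Krishnamachari [1] observed that in many such systems the reward is a known function of the context and of the arm's state. One pull then shows what the arm would have earned under every context. They also drew attention to storage. General contextual bandit algorithms keep the raw history of trials, while a known reward function lets the agent keep running averages. For Lipschitz rewards on an interval, their policy keeps these averages on a grid and pays about $T/S$ in regret for having only $S$ bits.

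This leaves two questions. Is that the right price for storage? And does a known reward function save any storage when the contexts are too numerous or too irregular for a grid? We answer both.

### A. Motivating Examples

The following applications are taken from [1].

*1) Dynamic channel selection.* The context $y$ is the amount of data waiting, the state $x$ is the capacity of the chosen channel, and the reward is $\min\{y,x\}$.

*2) Energy harvesting communications.* The context $y$ is the harvested power, the state $x$ is a gain-to-noise ratio, and the reward is $\log_2(1+yx)$.

*3) Computational offloading.* The context lists the features of a job, and the state describes a server. With many features no grid fits in memory. It is then natural to compete with a given class of assignment rules, such as small neural networks.

### B. Contributions

Our main result is the optimal trade-off for general hypothesis classes. Suppose that contexts and hypotheses are described by $\ell$ bits and states by $b$ bits. For fixed $K$, and in the parameter range of Theorem 3, the minimax regret with $S$ bits is
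$$\tilde\Theta\left(\sqrt T+T\sqrt{\frac bS}\,\min\Big\{1,\frac{\ell^2}{S}\Big\}\right).$$
Throughout, a tilde hides powers of $\log T$. Storing only contexts, or only states, gives a loss of order $S^{-1/2}$ per trial. We propose a policy, PCB($n,m$), that stores $n$ contexts and $O(m)$ states and loses only about $1/(n\sqrt m)$. The matching lower bound holds for all agents, with no limit on computation.

For the Bayes optimal benchmark we characterize the trade-off of each individual reward function (Theorem 5). This part combines standard tools. We also find the optimal rate for Lipschitz rewards (Theorem 6) and for the first two examples. Table I summarizes the results.

**Table I.** Storage for $\tilde O(\sqrt T)$ regret, up to logarithmic factors and description lengths.

| Problem | By quantizing or keeping the history | Necessary and sufficient |
|---|---|---|
| Any reward function, finite hypothesis class | $T$ | $T^{1/3}$ |
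| Lipschitz rewards on $[0,1]^d$ | $\min\{T,T^{d/2}\}$ | $T^{d/(d+2)}$ |
| Channel selection | $T^{1/2}$ | $T^{1/4}$ |
| Energy harvesting | $T^{1/2}$ | $1$ |

### C. Organization

Section II reviews earlier work and Section III states the model. Section IV presents PCB($n,m$), and Section V gives its analysis and the matching lower bound. Section VI treats the Bayes optimal benchmark and continuous contexts. Section VII returns to the examples, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

The policies in [1] extend UCB1 [2] by updating every context after each pull. The same feedback was later studied under the name of cross-learning. Balseiro et al. [3] proved that $\tilde O(\sqrt{KT})$ regret is possible for any number of contexts, which matches the $\Omega(\sqrt{KT})$ lower bound for Bernoulli arms [4]. Later papers treat adversarial rewards [5] and feedback graphs [6]. These papers do not limit storage.

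For general hypothesis classes, epoch-greedy [7] stores about $T^{2/3}$ trials and has regret $\tilde O(T^{2/3})$. The oracle-based algorithms of [8], [9] reach $\tilde O(\sqrt T)$ regret and store every trial. Regret under memory limits has been studied for ordinary bandits [10], expert advice [11], [12] and Lipschitz bandits [13]. We know of no earlier lower bound on storage for known reward functions.

Raz [14] proved that learning a parity of $k$ bits needs $\Omega(k^2)$ memory or exponentially many samples. For labels that have correlation $\alpha$ with the parity, Garg et al. [15] proved $\Omega(k^2/\alpha)$ and conjectured $\Omega(k^2/\alpha^2)$. The conjecture was recently settled [16], [17]. That theorem is one of the two ingredients of our lower bound.

PCB($n,m$) selects a pair of hypotheses by a variant of Audibert's star estimator [18]. Bousquet and Zhivotovskiy [19] showed that a classifier attains fast rates if it may abstain at a cost slightly below that of guessing. In our setting the agent creates a similar advantage for itself from stored states. A related use of extra samples appears in learning with queried hints [20].

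Section VI uses the merge-and-reduce technique [21] and the covering bound of Alon et al. [22]. Correcting a grid approximation by random sampling is a known device in approximation theory [23].

## III. Problem Formulation

There are $K$ arms and $T$ trials, where $2\le K\le T$. The contexts $y_t\in\mathcal Y$ are drawn independently from an unknown distribution $D$. After seeing $y_t$, the agent pulls an arm $a_t$. A pull of arm $j$ reveals a state $x\in\mathcal X$ drawn from an unknown distribution $P_j$, independently of the context and of the past. The reward is $g(y_t,x)$, where $g:\mathcal Y\times\mathcal X\to[0,1]$ is known.

Let $\theta(y,j)=\mathbb E_{x\sim P_j}\,g(y,x)$. A hypothesis $h:\mathcal Y\to\{1,\dots,K\}$ has expected reward $R(h)=\mathbb E_{y\sim D}\,\theta(y,h(y))$. Given a known class $\mathcal H$ with best member $h^*$, the regret is
$$\mathfrak R(T)=T\,R(h^*)-\mathbb E\sum_{t=1}^T\theta(y_t,a_t).$$
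The agent need not follow a member of $\mathcal H$. If $\mathcal H$ contains all hypotheses, then $h^*$ is Bayes optimal.

An agent has *storage* $S\ge1$ if it carries only a string $V_t\in\{0,1\}^S$ from one trial to the next. The arm $a_t$ is a function of $(V_{t-1},y_t)$, and $V_t$ is a function of these and the revealed state. Both functions may depend on $t,T,g,\mathcal H$ and a random seed. Our lower bounds do not charge for the seed, and our policies use only fresh coin tosses.

Put $\Lambda=8\ln(2KT)$. A sample of $m\le T$ states of arm $j$ is *accurate at $y$* if the average of $g(y,\cdot)$ over it is within $\frac12\sqrt{\Lambda/m}$ of $\theta(y,j)$. For fixed $y$ and $m$, Hoeffding's inequality gives
$$\Pr\{\text{the sample is not accurate at }y\}\le 2e^{-\Lambda/2}\le(KT)^{-4}.\tag{1}$$
Rewards are rounded to multiples of $1/T$ before they are added to a stored sum. A sum then takes $O(\log T)$ bits, and the stored average of an accurate sample is within $\sqrt{\Lambda/m}$ of $\theta(y,j)$. The letters $c$ and $C$ denote positive absolute constants.

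## IV. General Hypothesis Classes

In this section and the next, $\mathcal Y\subseteq\{0,1\}^\ell$, $\mathcal X\subseteq\{0,1\}^b$ and $|\mathcal H|=N$. The function $g$ is arbitrary.

### A. Naive Approach

The agent can store $m$ states of each arm and then always pull the arm whose stored states earn most under the current context. By (1),
$$\mathfrak R(T)\le Km+T\sqrt{\Lambda/m}+1.\tag{2}$$
Even if the initial pulls were free, regret of order $\sqrt T$ would need $m$ of order $T$.

### B. Stored Contexts

Alternatively, the agent can store $n$ contexts, which we call *anchors*. It keeps running averages at the anchors as in [1], and follows the hypothesis that does best on them. The loss per trial is of order $\sqrt{\ln N/n}$, so the storage is again linear.

The two methods can be combined. Stored states rule out every arm that is worse than the best by more than about $1/\sqrt m$. The remaining reward differences are that small, and the loss per trial falls to about $\sqrt{\ln N/(nm)}$. This gives the rate $T/S$, which is still not optimal.

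### C. New Policy

The further gain comes from keeping two hypotheses and choosing between their arms with a second set of stored states. Suppose that the two arms differ in mean reward by $\kappa$, where $|\kappa|$ is far below $1/\sqrt m$. The stored states cannot identify the better arm. They can, however, tilt a coin toward it by about $|\kappa|\sqrt m$, which gains about $\kappa^2\sqrt m$. This gain is proportional to the variance that makes the two hypotheses hard to compare on the anchors, and it cancels the leading estimation error.

Algorithm 1 states the policy, which we call the paired contextual bandit. Put $\Delta=\sqrt{\Lambda/m}$. Each arm has two stored samples of $m$ states: a *screening sample* with average rewards $\bar\theta(y,j)$, and a *preview sample* with average rewards $\tilde\theta(y,j)$.

Arm $j$ is *plausible* at $y$ if $\bar\theta(y,j)\ge\max_{j'}\bar\theta(y,j')-2\Delta$. For $h\in\mathcal H$, let $h^\circ(y)=h(y)$ if this arm is plausible. Otherwise let $h^\circ(y)$ be the first arm that maximizes $\bar\theta(y,\cdot)$.

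**Algorithm 1: PCB($n,m$)**

1. Pull arm 1 in the first $n$ trials, and store their contexts as anchors $z_1,\dots,z_n$.
2. Pull each arm $2m$ times, and store its screening and preview samples.
3. The *learning sample* of arm $j$ starts as its screening sample. As it grows, keep only its size $m_j$ and its reward sums at the anchors.
4. Initially, and whenever $m_j/m$ reaches a new power of two, set $\beta_j=\sqrt{\Lambda/m_j}$ and let $U_{i,j}$ be $\beta_j$ plus the average reward of the learning sample at $z_i$. With $u_h(z_i)=U_{i,h^\circ(z_i)}$, recompute
$$h_1\in\arg\max_{h\in\mathcal H}\sum_{i=1}^n u_h(z_i),\qquad h_2\in\arg\max_{h\in\mathcal H}\sum_{i=1}^n\Big[u_h(z_i)+\frac{(u_h(z_i)-u_{h_1}(z_i))^2}{48\Delta}\Big].$$
5. In each remaining trial, let $j_1=h_1^\circ(y_t)$ and $j_2=h_2^\circ(y_t)$, and toss a fair coin.
   - On heads (a *learning trial*), pull $j_1$ or $j_2$ with equal probability. Add the state to that arm's learning sample.
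   - On tails (an *earning trial*), pull $j_2$ with probability $\frac12+\frac{\tilde\theta(y_t,j_2)-\tilde\theta(y_t,j_1)}{12\Delta}$, clipped to $[0,1]$, and otherwise pull $j_1$. Discard the state.

Both objectives in step 4 have the form $\sum_i w_i(h(z_i))$, so each is maximized by one call to a cost-sensitive classification oracle. There are at most $2+2K\log_2T$ calls in all. The storage is
$$n\ell+2Kmb+2\lceil\log_2N\rceil+O(nK\log T)\ \text{ bits}.\tag{3}$$

## V. Regret Analysis of PCB($n,m$)

We may assume that the learning states of each arm, beginning with its screening sample, are read from an i.i.d. sequence drawn in advance. All other states are drawn independently of these sequences.

Call a context *good* if every screening sample is accurate at it. Table II lists the notation. We abbreviate the subscripts $h_1,h_2,h^*$ to $1,2,*$.

**Table II.** Notation for the analysis.

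| Symbol | Meaning |
|---|---|
| $\mathcal G$ | set of good contexts |
| $f_h(y)$ | $\theta(y,h^\circ(y))$ for $y\in\mathcal G$, and $0$ otherwise |
| $B_h(y)$ | current bonus $\beta_j$ of the arm $j=h^\circ(y)$, which is at most $\Delta$ |
| $Df,\ D_nf$ | mean of $f$ under $D$, and its average over the anchors |
| $\rho$ | $(2\ln N+K\Lambda)/n$ |
| $\mathcal L_t$ | the anchors, the learning sequences, and the contexts and coins before trial $t$ |

At a good context, an implausible arm is worse than its replacement, and any two plausible arms differ in mean reward by at most $4\Delta$. Hence
$$R(h^*)\le Df_*+D(\mathcal G^c),\qquad |f_h-f_{h'}|\le4\Delta\quad\text{for all }h,h'\in\mathcal H.\tag{4}$$

**Lemma 1 (Bound for the selected pair).** There is an event $\mathcal E$ of probability at least $1-2/T$, determined by the anchors and the learning sequences, on which every pair computed in step 4 satisfies
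$$Df_*\le\frac{D(f_1+f_2)}2+\frac{D(f_2-f_1)^2}{24\Delta}+8D(B_1+B_2)+152\,\Delta\rho .$$

The proof is in Appendix B. The next lemma shows that the policy earns the first two terms on the right.

**Lemma 2 (Gain from the preview).** In every trial $t$ of step 5,
$$\mathbb E[\theta(y_t,a_t)\mid\mathcal L_t]\ge\frac{D(f_1+f_2)}2+\frac{D(f_2-f_1)^2}{24\Delta}-(KT)^{-4}.$$

*Proof.* Earning trials change no stored statistic, so $h_1^\circ$ and $h_2^\circ$ are determined by $\mathcal L_t$. The preview samples are independent of $\mathcal L_t$ and $y_t$. Fix a good value $y$ of $y_t$, and put
$$\kappa=\theta(y,j_2)-\theta(y,j_1),\qquad\tilde\kappa=\tilde\theta(y,j_2)-\tilde\theta(y,j_1).$$
Then $|\kappa|\le4\Delta$ and $\mathbb E\tilde\kappa=\kappa$. Without clipping, an earning trial would have mean reward
$$f_1(y)+\kappa\,\mathbb E\Big[\frac12+\frac{\tilde\kappa}{12\Delta}\Big]=\frac{f_1(y)+f_2(y)}2+\frac{\kappa^2}{12\Delta}.$$
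Clipping requires $|\tilde\kappa|>6\Delta$, which has probability at most $2(KT)^{-4}$ by (1). When it occurs, it changes the mean reward by at most $|\kappa|/(12\Delta)\le1/3$.

A learning trial has mean reward $(f_1(y)+f_2(y))/2$. Averaging the two kinds of trial gives the bound at $y$. Outside $\mathcal G$ it holds because $f_1=f_2=0$. Now integrate over $y$. ∎

### A. Upper Bound on Regret

**Theorem 1 (Regret bound for PCB($n,m$)).** For every reward function, every class of $N$ hypotheses and all $n,m\ge1$,
$$\mathfrak R(T)\le91\sqrt{KT\Lambda}+152\,T\,\frac{2\ln N+K\Lambda}{n}\sqrt{\frac\Lambda m}+n+2Km+3.$$

*Proof.* Steps 1 and 2 cost at most $n+2Km$. For a later trial $t$, let $I_t$ indicate that it is a learning trial. Then $\mathbb E[I_t\beta_{a_t}\mid\mathcal L_t]=D(B_1+B_2)/4$. By (4) and Lemmas 1 and 2, the expected regret of this trial is at most
$$32\,\mathbb E[I_t\beta_{a_t}]+152\,\Delta\rho+\Pr(\mathcal E^c)+\mathbb E\,D(\mathcal G^c)+(KT)^{-4}.$$
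By (1), $\mathbb E\,D(\mathcal G^c)\le K(KT)^{-4}$, so the last three terms total at most $3/T$.

Just before the $i$-th learning trial that pulls arm $j$, we have $m_j\ge i$. The bonus was last set at a sample size above $m_j/2$, so $\beta_j\le\sqrt{2\Lambda/i}$. Summing over $i$ and applying the Cauchy–Schwarz inequality over the arms gives $\sum_tI_t\beta_{a_t}\le2\sqrt{2KT\Lambda}$. Since $64\sqrt2<91$, the theorem follows. ∎

**Remark 1.** Taking $n$ and $m$ of order $T^{1/3}$ makes the regret $\tilde O(\sqrt T)$ for fixed $K$ and polylogarithmic $\ln N$.

**Remark 2.** The states seen in earning trials are discarded to keep the selected pair independent of the preview. The noise in the preview is much larger than the gain in Lemma 2, and the proof needs this noise to have conditional mean zero.

### B. Lower Bound

**Theorem 2 (Lower bound for hypothesis classes).** Let $\ell,b\ge C\log T$ and $b\le S\le T$. There are a reward function on $\ell$-bit contexts and $b$-bit states, and a class of at most $2^\ell$ hypotheses, such that every agent with storage $S$ has
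$$\mathfrak R(T)\ge c\,T\sqrt{\frac bS}\,\min\Big\{1,\frac{\ell^2}S\Big\}$$
for some distributions of the contexts and states.

The proof uses the memory bound for noisy parity. Let $s$ be uniform in $\{0,1\}^k$, and write $\chi_s(q)=(-1)^{s\cdot q}$. An *$\alpha$-sample* is a pair $(q,\nu\chi_s(q))$, where $q$ is uniform in $\{0,1\}^k$ and $\nu$ is an independent sign with mean $\alpha$. A learner reads independent samples once, keeps $S$ bits between samples, and may use arbitrary time-dependent transitions.

**Lemma 3 ([17, Theorem 3.1]; see also [16]).** There are constants $c_0,k_0>0$ with the following property. If $k\ge k_0$, $0<\alpha\le1$, $T\le2^{k/4}$ and $S\le c_0k^2/\alpha^2$, then a learner that reads at most $T$ $\alpha$-samples outputs $s$ with probability at most $1/64$.

The exponent $3/2$ does not depend on this recent theorem. Appendix E proves a weaker form of Lemma 3 directly. That form gives Theorem 2 for $\ell\ge C\log^2T$, with $\ell^2$ replaced by $1$.

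*Proof sketch of Theorem 2.* An agent can do well either by learning the mean rewards or by learning a good hypothesis. We block the two routes separately.

Each arm has $M$ equally likely hidden states, and the gap between the arms is typically $1/\sqrt M$. The context distribution hides a parity that has correlation $\alpha$ with the better arm. The corresponding hypothesis gains about $\alpha/\sqrt M$ over guessing. If $\alpha^2$ is a small multiple of $\ell^2/S$, the agent cannot find this parity.

The agent can remember about $S/b$ of the hidden states, but this gains only about $\sqrt{S/b}/M$. Taking $M$ to be a large multiple of $S/(b\alpha^2)$ leaves a regret of order $\alpha^2\sqrt{b/S}$ per trial. Appendix C gives the details. ∎

**Theorem 3 (Optimal trade-off).** Fix $K$. Let $\ell,b\ge C\log T$, $\ell^2\sqrt b\le T^{1/4}$ and $S\ge4Kb$. Over all problems with $\ell$-bit contexts, $b$-bit states and at most $2^\ell$ hypotheses, the minimax regret with storage $S$ is
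$$\tilde\Theta\left(\sqrt T+T\sqrt{\frac bS}\,\min\Big\{1,\frac{\ell^2}{S}\Big\}\right).\tag{5}$$

*Proof.* We may assume that $T$ is large in terms of $K$. If $S\ge\sqrt T$, the second term of (5) is at most $\sqrt T$. The lower bound therefore follows from Theorem 2 and the $\Omega(\sqrt T)$ bound of [4].

For the upper bound, the same observation lets us assume $S\le\sqrt T$. Put $m=\lfloor S/(4Kb)\rfloor$. If $S\le\ell^2$, use (2). Otherwise (3) allows $n=\Theta(S/\ell)$. Theorem 1 then gives (5), because $n+2Km\le S\le\sqrt T$. ∎

**Remark 3.** Suppose that the dependence of the reward on the context is unknown. Take the context to be $q$, and pay reward 1 for choosing the arm $\nu\chi_s(q)$. Lemma 3 and the list argument of Appendix C give regret $\Omega(T\min\{1,\ell/\sqrt S\})$. Knowing the reward function thus lowers the storage needed for optimal regret from about $T$ to about $T^{1/3}$.

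**Remark 4.** The hypotheses in Theorem 2 are parities of context bits. The lower bound holds for every class that contains them, such as threshold networks with one hidden layer of $\ell$ units.

## VI. The Bayes Optimal Benchmark

We now let $\mathcal H$ contain all hypotheses. The sets $\mathcal Y$ and $\mathcal X$ may be infinite unless stated otherwise.

### A. Arbitrary Reward Functions

The possible mean reward functions of an arm form the convex set
$$\mathcal F=\{\,y\mapsto\mathbb E_{x\sim P}\,g(y,x)\ :\ P\text{ a distribution on }\mathcal X\,\}.$$
Fix a smallest $\epsilon$-net of $\mathcal F$ in the supremum norm, contained in $\mathcal F$, and suppose that its size $\mathcal N(\epsilon)$ is finite. To *round* a member of $\mathcal F$ is to replace it by a nearest net point. Algorithm 2, the net-based contextual bandit, keeps each arm's empirical mean as a short list of net points.

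**Algorithm 2: NCB($\epsilon$)**

1. Give each arm empty slots numbered $0,\dots,\lfloor\log_2T\rfloor$.
2. When an arm reveals a state $x$, let $f$ be the rounding of $g(\cdot,x)$ and set $i=0$. While slot $i$ holds a function $f'$, empty it, replace $f$ by the rounding of $(f+f')/2$, and increase $i$ by one. Then put $f$ in slot $i$.
3. Let $m_j$ be the sum of $2^i$ over the occupied slots of arm $j$. Let $\hat\theta(\cdot,j)$ be the average of their contents with weights $2^i/m_j$.
4. Pull each arm once. Afterwards pull an arm that maximizes $\hat\theta(y_t,j)+\sqrt{\Lambda/m_j}$.

**Theorem 4 (Regret bound for NCB($\epsilon$)).** The policy uses at most $K\log_2(2T)\,(2+\log_2\mathcal N(\epsilon))$ bits, and
$$\mathfrak R(T)\le4\sqrt{KT\Lambda}+2\epsilon T\log_2(2T)+K+1.$$

The set $\mathcal F$ *shatters* contexts $z_1,\dots,z_n$ with margin $\epsilon>0$ if there are numbers $w_1,\dots,w_n$ such that, for every $\sigma\in\{\pm1\}^n$, some $f_\sigma\in\mathcal F$ satisfies $\sigma_i(f_\sigma(z_i)-w_i)\ge\epsilon$ for all $i$. Let $\gamma(n)$ be the supremum of the margins with which $n$ contexts can be shattered, or $0$ if there are none. This is the inverse of the fat-shattering dimension.

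**Theorem 5 (Trade-off for every reward function).** Suppose that $g(y,\cdot)$ takes both values $0$ and $1$ at some context. Let $\mathfrak R^*_g(T,S)$ be the minimax regret for this $g$ with storage $S$. Then
$$\mathfrak R_g^*(T,S)\ge c\big(\sqrt{KT}+T\gamma(6S)\big).$$
If $\mathcal Y$ is finite and $S'=\big\lfloor S/\big(CK\log T\,\log^2(T|\mathcal Y|)\big)\big\rfloor\ge1$, then
$$\mathfrak R_g^*(T,S)\le C\big(\sqrt{KT}+T\gamma(S')\big)\log T .$$

Theorems 4 and 5 are proved in Appendix D. The lower bound $T\gamma(6S)$ holds even if the agent's memory is written by someone who knows the distributions. So, once the regret exceeds the statistical limit $\tilde O(\sqrt{KT})$, learning a good rule takes essentially no more storage than holding one.

### B. Continuous Contexts

Let $\mathcal Y=[0,1]^d$, and suppose that $|g(y,x)-g(y',x)|\le\|y-y'\|_\infty$. The policy of [1] divides $\mathcal Y$ into cells of side $\delta$ and treats each context $y$ as the center $\hat y$ of its cell. Its regret is bounded there by $\delta T+O(\log T)$. The last term depends on the reward gaps, and in the worst case it must be replaced by a term of order at least $\sqrt{KT}$.

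We make one change. The agent also stores the first $m$ states of each arm. To the running average at $\hat y$ it adds the average of $g(y,x)-g(\hat y,x)$ over the states of that arm stored so far. It uses the result as $\hat\theta(y,j)$ in step 4 of Algorithm 2. This lowers the quantization error from $\delta$ to about $\delta/\sqrt m$, and no policy does better.

**Theorem 6 (Trade-off for Lipschitz rewards).** Fix $K$ and $d$. Let $b\ge C\log T$ and $CK\log T\le S\le T$. Over all 1-Lipschitz reward functions on $[0,1]^d$ with $b$-bit states, the minimax regret with storage $S$ is
$$\tilde\Theta\Big(\sqrt T+T\,S^{-1/d}\min\big\{1,\sqrt{b/S}\big\}\Big).$$

The proof is in Appendix D. Plain quantization is thus optimal when a single state fills the memory, and loses a factor of about $\sqrt{S/b}$ in the storage term otherwise.

## VII. Results for the Motivating Examples

We take $K$ fixed and scale contexts and states to $[0,1]$ in the first two examples.

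For channel selection, the members of $\mathcal F$ are bounded, concave and 1-Lipschitz, so $\log\mathcal N(\epsilon)=O(\epsilon^{-1/2})$ [24]. For the converse, divide $[0,1]$ into $n$ equal intervals with midpoints $z_i$. In each interval, either put mass $1/n$ at the midpoint or split it equally between the endpoints. The function $\min\{z_i,\cdot\}$ is affine on every interval except the $i$-th. The mean reward at $z_i$ therefore depends only on the $i$-th choice, which changes it by $1/(4n^2)$. Hence $\gamma(n)\ge1/(8n^2)$. By Theorems 4 and 5, the minimax regret is $\tilde\Theta(\sqrt T+T/S^2)$.

For energy harvesting, expand $\log_2(1+z)$ about $z=1/2$. The series converges geometrically on $[0,1]$. Every member of $\mathcal F$ is thus within $\epsilon/2$ of a polynomial with $O(\log(1/\epsilon))$ coefficients of $O(\log(1/\epsilon))$ bits each. So $\log\mathcal N(\epsilon)=O(\log^2(1/\epsilon))$, and NCB($1/T$) has regret $\tilde O(\sqrt T)$ with $O(\log^3T)$ bits.

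For offloading, Theorem 1 applies to any reward function and any finite class of assignment rules.

## VIII. Conclusion

We have determined how regret depends on storage when the reward function is known. For general hypothesis classes, and for Lipschitz rewards on an interval, the price of having $S$ bits is $T/S^{3/2}$. In both cases the optimal policy combines running averages at a few contexts with a small sample of raw states. Against the Bayes optimal hypothesis, the price for each reward function is given by its fat-shattering dimension.

Our bounds leave logarithmic gaps and do not determine how the storage term depends on $K$. NCB($\epsilon$) need not be computationally efficient. Theorem 2 hides the best hypothesis in the context distribution, and the optimal trade-off for a known context distribution remains open.

## Appendix A. Two Standard Inequalities

**Lemma 4.** (a) Let $Z$ be a fixed function on $\mathcal Y$, and let $\lambda>0$ satisfy $|\lambda Z|\le1$. With probability at least $1-e^{-n\rho}$ over the anchors,
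$$D_nZ\le DZ+\lambda DZ^2+\rho/\lambda .$$

(b) Let $\xi$ be a vector of independent uniform signs. For any $2^S$ fixed vectors $w$ of Euclidean norm at most $\varsigma$, we have $\mathbb E\max_w\,w\cdot\xi\le\varsigma\sqrt{2S\ln2}$.

*Proof.* For (a), the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $De^{\lambda Z}\le\exp(\lambda DZ+\lambda^2DZ^2)$. Apply Markov's inequality to $\exp(\lambda nD_nZ)$. For (b), Jensen's inequality gives $\exp(\lambda\,\mathbb E\max_w w\cdot\xi)\le2^Se^{\lambda^2\varsigma^2/2}$ for every $\lambda>0$. Optimize over $\lambda$. ∎

## Appendix B. Proof of Lemma 1: Bound for the Selected Pair

Define $\varphi(x)=x+x^2/12$ and $\psi(x)=x/2+x^2/12$. On $[-3/2,3/2]$ both functions are increasing, with slope at most 2. Put
$$F_{h,h'}=\frac{f_h-f_{h'}}{4\Delta}\in[-1,1],\qquad\tau_h=\frac{B_h}{2\Delta}\in[0,\tfrac12].$$

*a) The event $\mathcal E$.* Condition on the screening samples. The functions $f_h$ and $h^\circ$ are then fixed, and the anchors are still independent with law $D$. We apply Lemma 4(a) with three choices of $(Z,\lambda)$:
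$$\big(-\varphi(F_{h,h'}),\tfrac1{24}\big),\qquad\big(\psi(F_{h,h'}),\tfrac1{12}\big),\qquad(\tau_h,2).$$
On $[-1,1]$ we have $\varphi(x)^2\le2x^2$ and $\psi(x)^2\le x^2$. Also $2\tau_h^2\le\tau_h$. We obtain
$$DF_{h,h'}\le D_n\varphi(F_{h,h'})+24\rho,\tag{6}$$
$$D_n\psi(F_{h,h'})\le\tfrac12DF_{h,h'}+\tfrac16DF_{h,h'}^2+12\rho,\tag{7}$$
$$D_n\tau_h\le2D\tau_h+\rho/2.\tag{8}$$
We require (6) and (7) for all pairs, and (8) for all $h$ and all possible bonus vectors. There are at most $(\log_22T)^K$ bonus vectors. The total failure probability is at most $3N^2(\log_22T)^Ke^{-n\rho}\le1/T$.

We also require that every initial segment of every learning sequence, of length at most $T$, is accurate at every anchor. We may assume $n\le T$, so by (1) this fails with probability at most $nKT(KT)^{-4}\le1/T$.

Let $\mathcal E$ be the event that all these requirements hold. On $\mathcal E$ every anchor is good. At every anchor and at all times,
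$$f_h\le u_h\le f_h+2B_h\qquad\text{for all }h\in\mathcal H.\tag{9}$$

*b) Comparison on the anchors.* Put
$$W=\frac{u_2-u_1}{4\Delta},\qquad W_*=\frac{u_*-u_1}{4\Delta},\qquad F=F_{h_2,h_1},\qquad F_*=F_{h^*,h_1}.$$
Up to a positive factor and an additive constant, the objective that defines $h_2$ is $D_n\varphi\big((u_h-u_1)/(4\Delta)\big)$. Hence $D_n\varphi(W_*)\le D_n\varphi(W)$. The choice of $h_1$ gives $D_nW\le0$. Since $\varphi(x)=\psi(x)+x/2$, it follows that
$$D_n\varphi(W_*)\le D_n\psi(W).$$

By (9), $W_*\ge F_*-\tau_1$ and $W\le F+\tau_2$ at the anchors, and all four of these quantities lie in $[-3/2,3/2]$. Therefore $\varphi(W_*)\ge\varphi(F_*)-2\tau_1$ and $\psi(W)\le\psi(F)+2\tau_2$. This gives
$$D_n\varphi(F_*)\le D_n\psi(F)+2D_n(\tau_1+\tau_2).\tag{10}$$
The bonus of $h^*$ does not appear in (10).

*c) Passage to $D$.* Apply (6) to the left side of (10), and (7) and (8) to the right side. The result is
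$$DF_*\le\tfrac12DF+\tfrac16DF^2+4D(\tau_1+\tau_2)+38\rho .$$
Multiplying by $4\Delta$ and adding $Df_1$ to both sides proves the lemma. ∎

## Appendix C. Proof of Theorem 2: Lower Bound for Hypothesis Classes

In all our lower bounds we use two arms, named $+1$ and $-1$. Any further arms are copies of arm $-1$. We fix the agent's seed and draw the instance at random. The agent's rule in trial $t$ is then one of $2^S$ fixed functions $f_v:\mathcal Y\to\{\pm1\}$, selected by $v=V_{t-1}$.

*a) The hidden states.* Let $M$ be a power of two, let $H$ be an $M\times M$ Hadamard matrix, and let $\mathcal U=\{1,\dots,M\}\times\{1,\dots,r\}$. A state is a pair $(w,\zeta)\in\{1,\dots,M\}\times\{\pm1\}^r$. For $u=(i,p)\in\mathcal U$, define
$$G(u,(w,\zeta))=H_{iw}\,\zeta_p .$$
Draw $\xi$ uniformly from $\{\pm1\}^{M\times r}$, and denote its rows by $\xi_w$. The state of arm $j\in\{\pm1\}$ is $(w,j\xi_w)$, with $w$ uniform. Under arm $j$ the mean of $G(u,\cdot)$ is $j\mu(u)$, where
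$$\mu(i,p)=\frac1M\sum_{w}H_{iw}\,\xi_{wp}.$$
Norms and inner products on $\mathcal U$ refer to the uniform distribution.

**Lemma 5.** We have $\mathbb E\|\mu\|_1\ge1/\sqrt{3M}$. For any $2^S$ fixed functions $f:\mathcal U\to[-1,1]$,
$$\mathbb E\max_f\,\langle f,\mu\rangle\le\frac1{\sqrt M}\sqrt{\frac{2S\ln2}{Mr}} .$$

*Proof.* The variable $X=\sqrt M\mu(u)$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $1\le(\mathbb E|X|)^{2/3}\,3^{1/3}$, which is the first claim.

The coefficient of $\xi_{wp}$ in $\langle f,\mu\rangle$ is $(M^2r)^{-1}\sum_iH_{iw}f(i,p)$. Since $HH^{\mathsf T}=MI$, the squares of these coefficients sum to at most $1/(M^2r)$. Apply Lemma 4(b). ∎

*b) The instance.* Put
$$k=\lfloor\ell/2\rfloor,\qquad r=\lfloor b/2\rfloor,\qquad\alpha^2=\min\{1,c_0k^2/S\}.$$
Let $M$ be the least power of two with $Mr\ge64S/\alpha^2$. Since $r\le S$, we have $Mr\le128S/\alpha^2=O(T^2)$.

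A context is a triple $y=(u,q,e)\in\mathcal U\times\{0,1\}^k\times\{\pm1\}$. The reward function and the hypotheses are
$$g(y,x)=\frac{1+G(u,x)}2,\qquad h_{s'}(y)=e\,\chi_{s'}(q)\quad\text{for }s'\in\{0,1\}^k.$$
If $C$ is large enough, contexts fit in $\ell$ bits, states fit in $b$ bits, and the conditions of Lemma 3 hold.

Draw $s$ uniformly and independently of $\xi$. Let $\sigma(u)$ be the sign of $\mu(u)$, taken to be $+1$ at zero. Under $D$, the components $u$ and $q$ are independent and uniform, and $e=\sigma(u)\,\nu\chi_s(q)$ for an independent sign $\nu$ with mean $\alpha$. Then $h_s(y)=\sigma(u)\nu$, so
$$R(h^*)\ge R(h_s)=\tfrac12\big(1+\alpha\|\mu\|_1\big).\tag{11}$$

The density of $D$ with respect to the uniform distribution is $1+\alpha\,e\,\sigma(u)\chi_s(q)$. Taking averages under the uniform distribution, define
$$\bar f_v(u)=\mathbb E_{q,e}\,f_v(u,q,e),\qquad\Psi_v(q)=\mathbb E_{u,e}\big[\,|\mu(u)|\,e\,f_v(u,q,e)\big],$$
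and let $\hat\Psi_v(s')=\mathbb E_q[\Psi_v(q)\chi_{s'}(q)]$. Then
$$R(f_v)=\tfrac12\big(1+\langle\bar f_v,\mu\rangle+\alpha\hat\Psi_v(s)\big).\tag{12}$$

*c) The agent cannot hold the mean rewards.* The $2^S$ functions $\bar f_v$ do not depend on $\xi$. By Lemma 5 and the choice of $M$,
$$\mathbb E\,\langle\bar f_{V_{t-1}},\mu\rangle\le0.15\,\alpha/\sqrt M .\tag{13}$$

*d) The agent cannot find the parity.* Fix $\xi$. Since $|\Psi_v|\le\|\mu\|_1$, Parseval's identity shows that the list
$$L_v=\{s':\hat\Psi_v(s')>\|\mu\|_1/4\}$$
has at most 16 elements. It does not depend on $s$.

A parity learner with $S$ bits can simulate the agent. Given an $\alpha$-sample, it draws $u$, multiplies the label by $\sigma(u)$ to obtain $e$, and generates the state of the pulled arm from $\xi$. After $t-1$ samples it outputs a random element of $L_{V_{t-1}}$, if there is one. Its coin tosses are independent of $s$ and of the samples, so they can be fixed in advance without lowering its success probability. Lemma 3 gives $\Pr\{s\in L_{V_{t-1}}\mid\xi\}\le16/64$. Hence
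$$\mathbb E\big[\hat\Psi_{V_{t-1}}(s)\mid\xi\big]\le\|\mu\|_1/2 .\tag{14}$$

*e) Conclusion.* By (11)–(14) and Lemma 5, the expected regret in each trial is at least
$$\frac12\left(\frac{\alpha}{2\sqrt{3M}}-\frac{0.15\,\alpha}{\sqrt M}\right)\ge\frac{\alpha}{16\sqrt M}\ge\frac{\alpha^2}{200}\sqrt{\frac rS}.$$
Sum over the trials and average over the seed. Some pair $(\xi,s)$ has at least the average regret, which proves the theorem. ∎

## Appendix D. Proofs of Theorems 4–6: The Bayes Optimal Benchmark

**Lemma 6.** Suppose that arms are chosen as in step 4 of Algorithm 2, where $m_j$ counts the pulls of arm $j$. Suppose also that, with probability at least $1-1/T$,
$$|\hat\theta(y_t,j)-\theta(y_t,j)|\le\sqrt{\Lambda/m_j}+\eta$$
for all $t>K$ and all $j$. Then $\mathfrak R(T)\le4\sqrt{KT\Lambda}+2\eta T+K+1$.

*Proof.* On this event the best arm has index at least $\max_j\theta(y_t,j)-\eta$. The pulled arm has index at most $\theta(y_t,a_t)+2\sqrt{\Lambda/m_{a_t}}+\eta$. The regret of the trial is therefore at most $2\sqrt{\Lambda/m_{a_t}}+2\eta$. Finally, $\sum_{t>K}m_{a_t}^{-1/2}\le2\sqrt{KT}$. ∎

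*Proof of Theorem 4.* Each slot needs one bit to mark it as occupied, and the index of a net point. This gives the storage bound.

Since $\mathcal F$ is convex, every function that is rounded belongs to $\mathcal F$. By induction, slot $i$ is within $(i+1)\epsilon$ of the average of $g(\cdot,x)$ over a block of $2^i$ states. The blocks partition the states seen, so $\hat\theta(\cdot,j)$ is within $\eta=\epsilon\log_2(2T)$ of the empirical mean.

Draw the state sequence of each arm in advance, independently of the contexts. By (1), with probability at least $1-KT^2(KT)^{-4}$, all initial segments of length at most $T$ are accurate at all the contexts $y_t$. Apply Lemma 6. ∎

*Proof of Theorem 5.* The term $\sqrt{KT}$ in the lower bound follows from [4], by concentrating $D$ on a context with rewards 0 and 1.

Suppose that $n=6S$ contexts are shattered with margin $\epsilon$. Let $D$ be uniform on them, draw $\sigma$ uniformly, and give the two arms the mean reward functions $f_\sigma$ and $f_{-\sigma}$. At $z_i$, arm $\sigma_i$ is better by at least $2\epsilon$. By Lemma 4(b), the expected correlation of $\sigma$ with the best of the agent's $2^S$ rules is at most $\sqrt{2S\ln2/n}<1/2$. The agent thus errs with probability at least $1/4$ in each trial, and its regret is at least $\epsilon T/2$.

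For the upper bound we use the following form of the covering theorem of [22]. If a class of functions from a finite set $\mathcal Y$ to $[0,1]$ shatters no $n$ points with margin $\epsilon/8$, where $0<\epsilon\le1$, then
$$\log_2\mathcal N(\epsilon)\le C\,n\log^2(2|\mathcal Y|/\epsilon).$$
Apply this with $n=S'$ and $\epsilon=8\gamma(S')+1/T$. If this $\epsilon$ exceeds 1, then $\mathcal N(\epsilon)=1$. In either case NCB($\epsilon$) fits in $S$ bits when the constant in $S'$ is large enough, and Theorem 4 gives the claim. ∎

*Proof of Theorem 6.* For the upper bound, use the policy of Section VI-B. Its storage is $O(K\delta^{-d}\log T)+Kmb$. We can therefore take $m=\lfloor S/(2Kb)\rfloor$ and $\delta=O\big((K\log T/S)^{1/d}\big)$.

If $m_j\le m$, the estimate is the empirical mean at $y$, up to rounding. If $m_j>m\ge1$, it is the stored average at $\hat y$ plus an average of $m$ independent terms. These terms lie in $[-\delta/2,\delta/2]$ and have mean $\theta(y,j)-\theta(\hat y,j)$. Apply (1) to the empirical means and, after rescaling, to this correction. A union bound over at most $3KT^2$ events verifies the condition of Lemma 6 with $\eta=\delta\sqrt{\Lambda/m}$. If $m=0$, the condition holds with $\eta=\delta$. This proves the upper bound.

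For the lower bound, the term $\sqrt T$ follows from [4]. For the other term, use the states of Appendix C with $r=\min\{\lfloor b/2\rfloor,32S\}$, and let $M$ be the least power of two with $Mr\ge32S$. Then $Mr\le64S$, and states fit in $b$ bits.

Put $\delta=1/\lceil(Mr)^{1/d}\rceil$, so that $\delta\ge S^{-1/d}/128$. Identify $\mathcal U$ with the centers of $Mr$ cells of side $\delta$, and let $D$ be uniform on these centers. On them define
$$g(u,x)=\frac{1+\delta\,G(u,x)}2 .$$
This function is 1-Lipschitz in $u$. Extend it to the cube by $g(y,x)=\min\{1,\min_u(g(u,x)+\|y-u\|_\infty)\}$, which is also 1-Lipschitz.

A rule $f$ has regret $\frac\delta2(\|\mu\|_1-\langle f,\mu\rangle)$ per trial. By Lemma 5, the agent's expected regret in each trial is at least
$$\frac{\delta}{2\sqrt M}\left(\frac1{\sqrt3}-\sqrt{\frac{2\ln2}{32}}\right)\ge\frac\delta{6\sqrt M}\ge c\,S^{-1/d}\min\big\{1,\sqrt{b/S}\big\}.\qquad∎$$

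## Appendix E. A Direct Proof of a Weaker Form of Lemma 3

We show that the conclusion of Lemma 3 holds when $\alpha\sqrt S\le10^{-3}$ and $k\ge C\log^2T$. Appendix C then applies with $\alpha^2=10^{-6}/S$. The argument combines a decomposition of Forbes and Kelley [25] with hypercontractivity.

We may assume that the learner is deterministic and reads exactly $T$ samples. Put $J=\lceil\log_2T\rceil$. Except with probability $(T+1)^{2J}2^{-k}$, no nonempty set of at most $2J$ of the vectors $q_t$ sums to zero modulo 2. Fix such vectors, and write $\chi_t=\chi_s(q_t)$.

Let $A_t$ and $A'_t$ be half the sum and half the difference of the learner's transition matrices for the labels $+1$ and $-1$ at step $t$. Given $s$, the law $\pi_t$ of its memory satisfies $\pi_t=(A_t+\alpha\chi_tA'_t)\pi_{t-1}$. Write $\pi_t=\sum_j\alpha^j\pi_{t,j}$. If $\phi_{t,v}$ is the indicator that the first $t$ labels lead to memory $v$, then in terms of its Fourier coefficients,
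$$\pi_{t,j}(v)=\sum_{|I|=j}\hat\phi_{t,v}(I)\prod_{i\in I}\chi_i .$$
In particular, $\pi_{t,0}$ is a probability distribution that does not depend on $s$.

For $j\le J$, the products in this sum are orthonormal functions of $s$. The hypercontractive inequality [26] states that $\sum_IS^{-|I|}\hat\phi(I)^2\le\|\phi\|_{1+1/S}^2$. Together with Hölder's inequality over the $2^S$ memory states, it gives
$$\mathbb E_s\sum_v|\pi_{t,j}(v)|\le S^{j/2}\sum_v\pi_{t,0}(v)^{S/(S+1)}\le2S^{j/2}.$$

The remainder $\omega_t=\pi_t-\sum_{j\le J}\alpha^j\pi_{t,j}$ satisfies $\omega_0=0$ and
$$\omega_t=(A_t+\alpha\chi_tA_t')\,\omega_{t-1}+\alpha^{J+1}\chi_tA'_t\,\pi_{t-1,J}.$$
Neither $A_t+\alpha\chi_tA'_t$ nor $A'_t$ increases the sum of the absolute values of a vector. Therefore
$$\mathbb E_s\sum_v|\pi_T(v)-\pi_{T,0}(v)|\le2\sum_{j=1}^J(\alpha\sqrt S)^j+2T(\alpha\sqrt S)^{J+1}<0.005 .$$
A memory drawn from $\pi_{T,0}$ yields the correct output with probability $2^{-k}$. The learner thus succeeds with probability at most $2^{-k}+0.005+(T+1)^{2J}2^{-k}$, which is at most $1/64$ when $C$ is large enough. ∎
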